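# A short complexity proof for the minimum mean cycle-canceling algorithm on linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gauthier and Desrosiers (2021) show that the minimum mean cycle-canceling algorithm, started from a feasible solution, solves an $m\times n$ rational linear program with bounded variables in pseudo-polynomial time. This means time polynomial in the input length and in $\Delta=\lceil (m+1)/R\rceil$, where $R$ is the smallest ratio between two positive entries of a cycle. This paper gives a shorter proof, with no variable fixing. A single optimal dual solution confines the minimum mean cost of every non-optimal feasible solution to at most $n$ intervals, and the algorithm spends at most $1+\Delta\ln\Delta$ phases in each. A finer count gives $O(n\Delta(1+\log(1/R)))$ phases. The bound of $O(n\Delta)$ phases announced by those authors therefore holds when $1/R$ is bounded, as it is on networks. We show that it fails in general: a family of two-row programs, with unbounded $\Delta$, requires $\Omega(n\Delta\log\Delta)$ phases.

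**Keywords:** Linear program, residual problem, cycle cancellation, circuit imbalance, complexity analysis

## Introduction

This paper revisits the complexity of the *minimum mean cycle-canceling algorithm* (MMCC), due to Goldberg and Tarjan (1989) for network flows and analyzed for linear programs with bounded variables by Gauthier and Desrosiers (2021). The main result of the latter paper, its Theorem 3, is that MMCC runs in pseudo-polynomial time. It rests on a bound of $O(n\Delta\log\Delta)$ phases of at most $n$ iterations each (their Proposition 6), obtained by showing that successive blocks of phases fix new variables at their bounds. We prove the same theorem and bound from two short propositions, using only textbook linear programming. The first is the classical estimate of the progress made in a phase. The second replaces variable fixing by one inequality that does not involve the algorithm. Its use of optimal reduced costs follows an idea that we credit to the network analysis of Radzik and Goldberg (1994).

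Gauthier and Desrosiers also announce $O(n\Delta)$ phases, referring to the network case in place of a proof. We prove this bound when $1/R$ is bounded and show that it is false for general linear programs.

Section 1 sets up the algorithm. Section 2 proves the main theorem, which is complete at the end of Section 2.2, and then refines the count. Section 3 illustrates the worst case with a two-row program. Section 4 relates the arguments to earlier work, and Section 5 concludes.

## 1 Algorithm

The problem to be solved is the linear program $LP$

$$\min\ \mathbf c^\intercal\mathbf x\quad\text{s.t.}\quad \mathbf A\mathbf x=\mathbf b,\quad \mathbf 0\le\mathbf x\le\mathbf u. \tag{1}$$

The data are rational, $\mathbf A$ has $m\ge1$ rows and columns $\mathbf a_1,\dots,\mathbf a_n$, and a rational feasible solution $\mathbf x^0$ is part of the input.

### 1.1 Residual problem

A move away from a feasible solution $\mathbf x$ is described by $2n$ non-negative variables. For $j\in\{1,\dots,n\}$:

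- $y_j$ increases $x_j$. It has cost $d_j=c_j$, column $\mathbf k_j=\mathbf a_j$ and capacity $r_j=u_j-x_j$.
- $y_{j+n}$ decreases $x_j$. It has cost $d_{j+n}=-c_j$, column $\mathbf k_{j+n}=-\mathbf a_j$ and capacity $r_{j+n}=x_j$.

These two variables are *opposite*. A variable is *residual* at $\mathbf x$ if its capacity is positive, and $J(\mathbf x)$ is the index set of the residual variables. A vector $\boldsymbol\pi\in\mathbb R^m$ defines the reduced costs $\bar d_j=d_j-\boldsymbol\pi^\intercal\mathbf k_j$. Opposite variables have opposite reduced costs, so at most $n$ reduced costs are negative.

### 1.2 Pricing problem

The pricing problem at $\mathbf x$ is

$$\mu(\mathbf x)=\min\Big\{\sum_{j\in J(\mathbf x)}d_jy_j\ \Big|\ \sum_{j\in J(\mathbf x)}\mathbf k_jy_j=\mathbf 0,\ \ \sum_{j\in J(\mathbf x)}y_j=1,\ \ \mathbf y\ge\mathbf 0\Big\}, \tag{2}$$

with $\mu(\mathbf x)=+\infty$ if it is infeasible.

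**Definition 1** *A **cycle** at $\mathbf x$ is a vertex $\mathbf y$ of the polytope in (2). Its support is denoted $W$, and its (mean) **cost** is $\sum_{j\in W}d_jy_j$. Let $R$ be the smallest ratio $y_i/y_j$, $i,j\in W$, over all cycles at all feasible solutions, and let $\Delta=\lceil(m+1)/R\rceil$.*

These are the parameters of Gauthier and Desrosiers (2021). There are finitely many cycles, so $R>0$; we take $R=1$ if there are none. A vertex has at most $m+1$ positive entries, the largest of which is at least $1/(m+1)$. Hence

$$y_i\ge R\,y_j\quad\text{and}\quad y_i\ge 1/\Delta\qquad\forall i,j\in W. \tag{3}$$

Since $\sum_j\mathbf k_jy_j=\mathbf 0$, the cost of a cycle can be computed with the reduced costs of any $\boldsymbol\pi$:

$$\sum_{j\in W}d_jy_j=\sum_{j\in W}\bar d_jy_j. \tag{4}$$

By duality and complementary slackness, an optimal dual vector $\boldsymbol\pi$ of (2) satisfies

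$$\bar d_j\ge\mu(\mathbf x)\quad\forall j\in J(\mathbf x),\quad\text{with equality on the support of every optimal cycle.} \tag{5}$$

Finally, the *move* from $\mathbf x$ to another feasible solution $\mathbf x'$ is the vector $\mathbf v$ with $v_j=\max\{0,x'_j-x_j\}$ and $v_{j+n}=\max\{0,x_j-x'_j\}$. Once scaled to sum to one, it lies in the polytope of (2). Thus *every move from $\mathbf x$ is a positive combination of cycles at $\mathbf x$*. In particular, $\mathbf x$ is optimal if $\mu(\mathbf x)\ge0$.

### 1.3 Solution process

MMCC starts at $\mathbf x^0$. While $\mu(\mathbf x)<0$, it selects any optimal cycle $\mathbf y$ of (2) and *cancels* it, that is, it applies the move $\rho\mathbf y$ with $\rho=\min_{j\in W}r_j/y_j$. A cycle containing two opposite variables consists of that pair alone and has cost zero, so it is never selected. A cancellation therefore exhausts the capacity of some variable of $W$, and only opposites of variables of $W$ can become residual.

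**Definition 2** *The iterations are divided into consecutive **phases**. At the start of a phase, take any optimal dual vector of (2) and keep its reduced costs $\bar d_j$ throughout the phase. A cycle is of **Type 1** if $\bar d_j<0$ for all $j\in W$, and of **Type 2** otherwise. The phase ends once a Type 2 cycle has been canceled or the algorithm stops.*

## 2 Complexity analysis

### 2.1 Optimality parameter

We first recall how fast $\mu$ approaches zero, by the argument of Goldberg and Tarjan (1989).

**Proposition 1** *Consider a phase starting at $\mathbf x$.*

*(a) It has at most $n$ iterations.*

*(b) If it ends with a Type 2 cycle $\mathbf y$, this cycle costs at least $(1-y_s)\,\mu(\mathbf x)$ for some $s\in W$.*

*(c) Throughout the algorithm, $\mu$ never decreases.*

**Proof.** Call a residual variable *negative* if $\bar d_j<0$. Canceling a Type 1 cycle removes a negative variable and creates none, because the opposites of its variables have positive reduced costs. There are at most $n$ negative variables at the start, and by (4) every selected cycle needs one. This proves (a).

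Since no negative variable is created, the inequality $\bar d_j\ge\mu(\mathbf x)$ of (5) holds for all residual variables as long as only Type 1 cycles have been canceled. A Type 2 cycle has some $\bar d_s\ge0$, so (4) gives (b).

The first cycle of the phase is of Type 1 by (5), so after its cancellation every cycle still costs at least $\mu(\mathbf x)$. A phase could be started at any iteration, hence (c). □

Next we locate the values that $\mu$ can take. Fix an optimal solution $\mathbf x^\star$ and an optimal dual vector $\boldsymbol\pi^\star$ of $LP$ (1), with reduced costs $d^\star_j$. Let $S=\{j\mid d_j^\star<0\}$, so that $|S|\le n$. By complementary slackness, *no variable of $S$ is residual at $\mathbf x^\star$*.

**Proposition 2** *Every feasible solution $\mathbf x$ with $\mu(\mathbf x)<0$ satisfies*

$$\Delta\,\mu(\mathbf x)\ \le\ \min_{j\in J(\mathbf x)}d^\star_j\ \le\ \mu(\mathbf x). \tag{6}$$

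**Proof.** Let $f$ attain the minimum. By (4), $\mu(\mathbf x)$ is a weighted average of values $d_j^\star$ with $j\in J(\mathbf x)$. Hence $d_f^\star\le\mu(\mathbf x)<0$.

The variable $f$ is thus residual at $\mathbf x$ but not at $\mathbf x^\star$, so the move from $\mathbf x$ to $\mathbf x^\star$ uses it. Write this move as a positive combination of cycles at $\mathbf x$, and let $\mathbf y$ be one of them that contains $f$. Every variable used by the move has its opposite residual at $\mathbf x^\star$, and therefore has $d_j^\star\le0$. By (4) and (3),

$$\mu(\mathbf x)\le\sum_{j\in W}d_j^\star y_j\le d_f^\star y_f\le d_f^\star/\Delta.\qquad□$$

### 2.2 Pseudo-polynomial number of phases

**Theorem 1** *MMCC solves $LP$ (1) in at most $n(1+\Delta\ln\Delta)$ phases of at most $n$ iterations each. With a polynomial-time solver for (2), its running time is polynomial in $\Delta$ and the input length.*

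**Proof.** By Proposition 2, the value of $|\mu|$ at the start of any phase lies in one of the at most $n$ intervals

$$\big[\,|d_f^\star|/\Delta,\ |d_f^\star|\,\big],\qquad f\in S.$$

By Proposition 1 and (3), from the start of one phase to the start of the next, $|\mu|$ is multiplied by at most $1-1/\Delta\le e^{-1/\Delta}$. So at most $1+\Delta\ln\Delta$ phases start in each interval. Proposition 1(a) bounds their length.

As for the running time, an optimal vertex of (2) can be found in time polynomial in the length of $\mathbf A$ and $\mathbf c$ (Khachiyan, 1979; Schrijver, 1986). It is proportional to an integer vector $\mathbf g$ of polynomial length. The move is $(r_j/g_j)\,\mathbf g$ for some $j$, so a common denominator of $\mathbf x$ and $\mathbf u$ need only be multiplied by $g_j$. As $\mathbf 0\le\mathbf x\le\mathbf u$, the length of the $k$th iterate is polynomial in $k$ and the input length. □

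### 2.3 Logarithmic factor

The same two propositions allow $\ln\Delta$ to be replaced by $1+\ln(1/R)$.

**Theorem 2** *MMCC solves $LP$ (1) in at most $n\Delta\,(1+\ln(1/R))+n+1$ phases.*

**Proof.** All phases except possibly the last end with a Type 2 cycle. Number them $h=1,2,\dots$, let $-\varepsilon_h$ be the cost of the cycle ending phase $h$, and let $\varepsilon_0=-\mu(\mathbf x^0)$. Put $t_j^h=|d_j^\star|/\varepsilon_h$ for $j\in S$. If $\mathbf y$ ends phase $h$, then Proposition 1, Proposition 2 and (4) respectively give, for some $s\in W$,

$$t_j^{h-1}\le(1-y_s)\,t_j^h\ \ \ \forall j\in S,\qquad t_j^h\le\Delta\ \ \ \forall j\in W\cap S,\qquad\sum_{j\in W\cap S}y_jt_j^h\ge1.$$

If $t_j^h>\Delta R$ for some $j\in W\cap S$, charge the phase to $j$. At that moment $t_j^h\in(\Delta R,\Delta]$, and $t_j^h$ grows by a factor of at least $e^{1/\Delta}$ in every phase. Each $j$ is thus charged at most $1+\Delta\ln(1/R)$ times.

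The quantity $\sum_{j\in S}\min\{t_j^h,\Delta R\}$ lies in $[0,n\Delta R]$ and never decreases. In a phase that is not charged, (3) shows that it increases by at least

$$\sum_{j\in W\cap S}y_st_j^h\ \ge\ R\sum_{j\in W\cap S}y_jt_j^h\ \ge\ R.$$

There are thus at most $n\Delta$ such phases. □

On a connected network with node set $V$ and arc set $E$, we have $R=1$ and $\Delta=|V|$. Theorem 2 then gives the $O(|E||V|)$ phases of Radzik and Goldberg (1994).

Both phase bounds also hold for a normalization $\sum_j\omega_jy_j=1$ with fixed positive weights, if $R$ is computed on the entries $\omega_jy_j$. Take these entries as the variables. Opposite variables still have reduced costs of opposite signs, which is all the proofs require of them.

## 3 Illustration of the worst case

This section shows that the logarithm cannot be removed in general. It is not needed for Theorems 1 and 2.

### 3.1 A program with two rows

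Let $\ell\ge1$ be an integer, $K=2^\ell$, $N=K\ell$ and $n=3N+1$. For $j\le3N$, write $x_j=w_j\xi_j$, where the constant $w_j$ is the *weight* of the variable. The two constraints are

$$\sum_{j\le 3N}\xi_j=b_1,\qquad x_n-\sum_{j\le 3N}\alpha_j\xi_j=b_2. \tag{7}$$

MMCC runs on the variables $x_j$; the $\xi_j$ are only notation. Table 1 lists the data, where $M$ is a large integer chosen below.

Table 1: The first $3N$ variables, $N$ of each kind.

| Variable | $w_j$ | $\alpha_j$ | Upper bound on $\xi_j$ | Cost $c_j$ |
|---|---|---|---|---|
| carrier $(p,q)$, $0\le p<\ell$, $K\le q<2K$ | $4q\,2^p$ | $(-1)^q2^p$ | $1$ | $0$ |
| light driver $L_i$, $1\le i\le N$ | $K$ | $0$ | $N$ | $(-1)^iM^{-2i}$ |
| heavy driver $H_i$, $1\le i\le N$ | $4K^2$ | $K$ | $(N-i+1)N$ | $(-1)^iM^{1-2i}$ |

The *target* of $H_i$ and of $L_i$ is the bound favored by its cost: the upper bound for odd $i$, zero for even $i$. In $\mathbf x^0$, the carriers and light drivers are at their upper bounds, and each heavy driver is at the bound that is not its target.

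The variable $x_n$ has cost zero, initial value $B$ and upper bound $2B$, where $B=1+\sum_{j\le3N}|\alpha_j|u_j/w_j$. By (7), it never reaches a bound. The right-hand sides are those that make $\mathbf x^0$ feasible.

We have $w_j>|\alpha_j|$ for all $j\le 3N$, and variables of equal weight have identical columns. Moreover,

$$w_j<w_l\ \Longrightarrow\ w_j+|\alpha_j|<w_l-|\alpha_l|. \tag{8}$$

It suffices to check (8) for consecutive weights. For the two smallest, it reads $K<4K-1$. After carrier $(p,q)$, the next weight is larger by $4\cdot2^p$, while the two values of $|\alpha|$ sum to at most $3\cdot2^p$.

Finally, since $K$ is even, *the signs of $\alpha_j$ alternate along the carriers sorted by weight*.

**Proposition 3** *This program has $\Delta\le96K$.*

**Proof.** Put $\beta_j=\max\{1,|\alpha_j|\}\in[1,K]$. Then $K\beta_j\le w_j\le8K\beta_j$. Each $\alpha_j$ is zero or a signed power of two, so if $\alpha_j\ne\alpha_l$, then $|\alpha_j-\alpha_l|$ lies between one half and twice $\max\{\beta_j,\beta_l\}$.

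A cycle is either a pair of opposite variables, with equal entries, or a minimal linear dependency among the columns of (7). There are three kinds of dependencies. We give their entries up to scaling, with $\beta$ the largest $\beta_j$ involved.

- Two variables with $\alpha_j=\alpha_l$. The entries are $w_j$ and $w_l$, both in $[K\beta,8K\beta]$.
- Two variables with $\alpha_j\ne\alpha_l$, together with $x_n$. The entries are $w_j$, $w_l$ and $|\alpha_j-\alpha_l|$, all in $[\beta/2,8K\beta]$.
- Three variables with distinct $\alpha_f,\alpha_j,\alpha_l$. The entries are $w_f|\alpha_j-\alpha_l|$ and its two cyclic shifts. They lie in $[K\beta/2,16K^2\beta]$, because $\beta\le\beta_f\max\{\beta_j,\beta_l\}\le K\beta$.

Hence $1/R\le32K$ and $\Delta=\lceil3/R\rceil\le96K$. □

### 3.2 Canceled cycles

Order the drivers as $H_1,L_1,H_2,L_2,\dots$, so that their absolute costs are $M^{-1},M^{-2},\dots$. The set of all cycles is finite and does not depend on $M$. We can thus take $M$ so large that the pricing is lexicographic: it maximizes the progress of the first driver towards its target, then that of the second, and so on.

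Let $j$ be the first driver that is off its target. A *partner* is a carrier or a later driver that has room to move in the direction opposite to the one $j$ needs.

**Proposition 4** *If a partner exists, the selected cycle moves $j$ towards its target, moves one partner of least weight the other way, and changes no other variable except possibly $x_n$.*

**Proof.** Suppose that $j$ has to increase; otherwise reverse all signs. Let $l$ be a partner of least weight. The cycle described in the statement is available with $l$, and the earlier drivers can only leave their targets. The selected cycle therefore leaves these drivers unchanged and, subject to this, has the largest entry on $j$.

Equivalently, once scaled so that $\xi_j$ increases by one, it has the smallest sum of entries $T$. Let $\eta_f$ be the decrease of $\xi_f$, for $f\ne j$. Then $\sum_f\eta_f=1$, only partners can have $\eta_f>0$, and

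$$T=w_j+\sum_fw_f|\eta_f|+\Big|\alpha_j-\sum_f\alpha_f\eta_f\Big|.$$

Choose $\sigma=\pm1$ with $\sigma(\alpha_j-\alpha_l)=|\alpha_j-\alpha_l|$. For every $f$,

$$w_f|\eta_f|-\sigma\alpha_f\eta_f\ \ge\ (w_l-\sigma\alpha_l)\,\eta_f. \tag{9}$$

Indeed, if $\eta_f<0$, the left side is positive and the right side is negative. If $\eta_f>0$, then $w_f\ge w_l$, and (9) is an equality when $w_f=w_l$ and is strict otherwise, by (8). Summing (9),

$$T\ \ge\ w_j+\sigma\alpha_j+\sum_f\big(w_f|\eta_f|-\sigma\alpha_f\eta_f\big)\ \ge\ w_j+w_l+|\alpha_j-\alpha_l|.$$

The cycle through $l$ attains this value. So the selected cycle has $\eta_f\ne0$ only for partners of weight $w_l$, with $\eta_f>0$. These have identical columns, and a vertex of (2) uses only one of them. □

**Theorem 3** *For every integer $\ell\ge1$, the above program has $m=2$ and $\Delta\le96\cdot2^\ell$, and MMCC started at $\mathbf x^0$ performs at least $n\Delta\ell/768$ phases. This holds for every choice of optimal cycles and dual vectors.*

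**Proof.** We show that the run passes through stages $i=1,\dots,N$, with the following state at the start of stage $i$:

- the drivers before $H_i$ are at their targets;
- $H_i,\dots,H_N$ have their initial values;
- the carriers and $L_i,\dots,L_N$ are all at their upper bounds if $i$ is odd, and all at zero if $i$ is even.

This holds for $i=1$. Consider an odd stage $i$; an even stage is its mirror image. By Proposition 4, $H_i$ increases and empties $L_i,\dots,L_N$, one per iteration, which brings it exactly to its target. Now $L_i$ is the first driver off its target, and the later light drivers cannot decrease. So $L_i$ increases and empties the $N$ carriers, one per iteration in order of weight, which brings it exactly to its target. This is the state required for stage $i+1$.

During these last $N$ iterations, $x_n$ moves alternately up and down, because the signs of the carriers' $\alpha_j$ alternate. Two consecutive cycles among them contain opposite variables, so they cannot both be Type 1 cycles of the same phase. At least one of the two therefore ends a phase.

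As $N$ is even, at least $N/2$ phases end in each stage, and at least $N^2/2$ in total. Since $N\ge n/4$ and $N=K\ell\ge\Delta\ell/96$, we get $N^2/2\ge n\Delta\ell/768$. □

Because $\ell$ is arbitrary, no bound of $O(n\Delta)$ phases holds for all linear programs. Because $\log_2\Delta\le8\ell$, Theorems 1 and 2 are tight on this family up to a constant factor.

## 4 Comparisons

The two closest analyses for linear programs both follow the scheme of Goldberg and Tarjan (1989). One is that of Gauthier and Desrosiers (2021). The other is Theorem 8.4 of Ekbatani et al. (2022), where the method is called steepest-descent circuit augmentation, after De Loera et al. (2015). It gives $O(n^2m\kappa\log(\kappa+n))$ iterations for programs in standard form. Here the circuit imbalance $\kappa$ is the largest absolute ratio between two entries of a minimal linear dependency among the columns. As $1/R\le\kappa$, Theorem 2 gives $O(n^2m\kappa\log(2\kappa))$ iterations for (1).

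Table 2 shows where the present proof is shorter. The earlier scheme compares different iterates, with dual vectors that change along the run, to show that a variable never moves again. Proposition 2 concerns one arbitrary feasible solution, and its intervals are determined before the algorithm starts.

Table 2: Steps leading to $O(n\Delta\log\Delta)$ phases.

| Step | Gauthier and Desrosiers (2021) | This paper |
|---|---|---|
| Progress in a phase | Propositions 2 and 3 | Proposition 1 |
| Halving of $\mu$ | Proposition 4 | not needed |
| A large reduced cost fixes a variable for all later iterations | Proposition 5 | replaced by inequality (6) |
| Each block of phases fixes a new variable | Proposition 6 | replaced by a count over $n$ intervals |

Several ingredients are borrowed. Proposition 1 is the argument of Goldberg and Tarjan, as adapted by Gauthier and Desrosiers. Extracting one cycle from the difference of two solutions is the usual proximity argument; see for instance Dadush et al. (2021). We credit Radzik and Goldberg (1994) with measuring the run against optimal reduced costs on networks, and with the amortization that Theorem 2 extends. Kitahara and Mizuno (2013) use a fixed optimal dual solution in a similar way for the simplex method.

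In Section 3, the use of ever longer augmentations that cross one arc in alternate directions goes back to Zadeh (1972). Geometrically decreasing costs that drive flow back and forth appear in network lower bounds such as those of Cornelissen and Manthey (2015). The construction here adds the $\ell$ scales of carriers, which multiply the number of phases by $\ell$ while keeping $\Delta=O(K)$.

## 5 Conclusion

The pseudo-polynomial complexity of MMCC on $LP$ (1) follows from two facts: each phase shrinks $|\mu|$ by a factor $1-1/\Delta$, and $|\mu|$ stays within $n$ fixed intervals of ratio $\Delta$ until optimality. This gives at most $n(1+\Delta\ln\Delta)$ phases without fixing any variable. The logarithm disappears when $1/R$ is bounded, which includes network flow problems, but it is necessary in general, already with two rows.
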